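\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Utility-Privacy Pareto Front of Aggregate-Based Nonconvex Federated Learning in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In differentially private federated learning, $K$ clients seek a stationary point of the average of their smooth nonconvex losses on $\R^d$. We determine the utility-privacy Pareto front of this task, up to logarithmic factors, over all algorithms whose output depends on the clients only through the average loss. If a minimizer has norm at most $D\in[1,\infty]$ and $n=\epsilon K$, the optimal gradient norm is
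\[
\min\Big\{1,\ \Big(\frac{\sqrt d}{n}\Big)^{2/3},\ \frac{D^{1/3}d^{2/3}}{n},\ \frac dn\Big\}
\]
for every $d$, $K$ and $D$. The same formula holds over all algorithms under the metric version of client-level privacy. The lower bound allows unlimited rounds and computation, and only the final model has to be private. Thus variance reduction, warm starting and the exponential mechanism are each optimal in one regime. Without a radius bound, the exponent $2/3$ is optimal up to $n\approx d^2$, after which approximate privacy offers no polynomial gain over pure privacy. The proof repeatedly merges private search problems on expanders and encodes the resulting computation in one smooth loss.
\end{abstract}

\section{Introduction}
Federated learning \cite{mcmahan} trains a model on data that remain with the clients, and differential privacy (DP) \cite{dwork} limits what the model reveals about them. Gu et al.\ \cite{gu} ask for the Pareto front between utility loss and privacy leakage under a limit on training time. They compute it for one algorithm, DP-FedSGD, after replacing the true gradient norm by an upper bound. This leaves open which pairs of utility and privacy a better method could reach.

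Three methods are known. With $n=\epsilon K$, private variance reduction reaches gradient norm $\tilde O((\sqrt d/n)^{2/3})$ \cite{arora,tran,diff2}. A private warm start gives $\tilde O(D^{1/3}d^{2/3}/n)$ when a minimizer has norm at most $D$ \cite{luw}. The exponential mechanism \cite{mt} gives $\tilde O(d/n)$. The published lower bound is $\Omega(\sqrt d/n)$, and it already holds for convex losses \cite{arora}. Each of the three regimes therefore has a polynomial gap.

The obstacle is that only the final model is released. Suppose a hard loss chains $k$ estimation problems and stores all their answers. Each problem then has $d/k$ coordinates, which exactly cancels the factor $\sqrt k$ gained from composition. A stronger bound needs a loss that erases and reuses coordinates while the privacy cost of the erased answers persists. To reach $d/n$, this must continue until the cost is linear in the length of the output.

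Our contributions are as follows.
\begin{itemize}
\item We prove that the best of the three methods is optimal, for every $d$, $K$ and $D$, among all aggregate-based algorithms and among all algorithms satisfying metric DP (Thm.~\ref{thm:main}). The lower bound holds even for $\delta=\epsilon/20$.
\item We merge $R$ private search problems into one with a short answer that is about $\sqrt R$ times harder (Lemmas~\ref{lem:trap}--\ref{lem:mag}). After $O(\log\log d)$ levels of merging, the whole parameter range is covered.
\item We encode a computation that erases its memory as a smooth loss with no unwanted stationary points, using a periodic clock coordinate (Sec.~\ref{sec:loss}).
\end{itemize}
The lower bound does not cover algorithms that inspect individual clients and satisfy only replace-one DP. Sec.~\ref{sec:end} discusses this case.

\begin{table}[t]
\caption{Table of Notation}
\centering
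\begin{tabular}{ll}
\hline
$K$, $d$ & number of clients, model dimension\\
$f_i$, $F$ & loss of client $i$, average loss\\
$\epsilon,\delta$, $n$ & privacy parameters, $n=\epsilon K$\\
$D$ & bound on the norm of a minimizer\\
$\Gamma$, $Y$ & an expander, a finite cover of it\\
$\underline y$ & image in $\Gamma$ of $y\in Y$\\
$C,c$ & positive absolute constants, varying by line\\
$\cl(t)$ & $\min\{1,\max\{0,t\}\}$\\
\hline
\end{tabular}
\end{table}

\section{Related Work}
\subsection{Federated Learning}
Gu et al.\ \cite{gu} optimize the noise level $\sigma$, the number of rounds $T$ and the sample ratio $q$ of DP-FedSGD. DIFF2 \cite{diff2} obtains the exponent $2/3$ in distributed training by privatizing gradient differences. Lowy et al.\ \cite{lgr} study nonconvex training without a trusted server, where all messages must be private. We protect only the output, which makes a lower bound stronger.

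\subsection{Differential Privacy}
Arora et al.\ \cite{arora} argue informally that privatizing each gradient query cannot beat the exponent $2/3$. Lowy, Ullman and Wright \cite{luw} beat it for $n>d$ and bounded $D$, and suggest that further progress may need a different algorithm. Hiding the iterates improves privacy for convex losses \cite{fmtt,at}. Annamalai \cite{anna} shows that it need not do so for DP-SGD on nonconvex losses, which is a statement about one algorithm. De \cite{de} shows that general low-sensitivity queries can be harder than counting queries. Metric DP is due to \cite{chatz}, and \cite{imola} gives a user-level version.

\subsection{Hard Losses and Expanders}
Chains of dependent blocks are standard in oracle lower bounds \cite{carmon}, and \cite{fghs} encodes computations in smooth functions. Our covers are inspired by the relative expanders of Arzhantseva and Tessera \cite{arte}, which are built in layers that each embed in Hilbert space although the whole does not. Recording a path by random increments recalls tree codes \cite{schulman}. Rounding a point of a tree to an ancestor is the usual proof that trees have asymptotic dimension one \cite{bell}.

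\section{The Bi-Objective Problem}
\subsection{Setting and Threat Model}
Norms are Euclidean or operator norms. For $f\in C^2(\R^d)$ put
\[
\|f\|_*=\sup_w\max\{\|\nabla f(w)\|,\|\nabla^2f(w)\|\}.
\]
For a possibly vector-valued map $\phi$, let $\|\phi\|_{C^2}$ be the supremum of the norms of $\phi$ and its first two derivatives.

A \emph{federation} is a tuple $(f_1,\dots,f_K)$ with all $\|f_i\|_*\le1$. Its average loss is $F=\frac1K\sum_if_i$. The class $\mathcal F_D$ consists of the federations for which $F(0)-\inf F\le1$ and $F$ has a minimizer of norm at most $D$. The second condition is dropped if $D=\infty$. An algorithm maps a federation to a random model $\hat w\in\R^d$. The server is trusted, and the adversary sees only $\hat w$.

\subsection{Privacy Leakage, Utility Loss, and Training Efficiency}
\noindent\textbf{Privacy Leakage.} Two laws are \emph{$(\epsilon,\delta)$-close} if each gives every event at most $e^\epsilon$ times its probability under the other, plus $\delta$.

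\begin{definition}\label{def:priv}
An algorithm satisfies
\begin{itemize}
\item \emph{DP} if its output laws are $(\epsilon,\delta)$-close on federations that differ in one client;
\item \emph{metric DP} if they are $(\epsilon,\delta)$-close whenever $\sum_i\|f_i-f_i'\|_*\le2$;
\item \emph{shift privacy} if they are $(\epsilon,\delta)$-close on $(F,\dots,F)$ and $(F',\dots,F')$ whenever $\|F\|_*,\|F'\|_*\le\frac12$ and $\|F-F'\|_*\le\frac1{2K}$.
\end{itemize}
It is \emph{aggregate-based} if its output law depends only on $F$.
\end{definition}

Aggregate-based algorithms include noisy full-batch methods of any order with arbitrarily correlated noise, Gibbs sampling, and objective and output perturbation. Our lower bound uses only shift privacy.

\begin{lemma}\label{lem:overlap}
Metric DP implies shift privacy, and so does DP for an aggregate-based algorithm. Let $\epsilon\le1$ and $\delta\le\epsilon/20$. Suppose $\|F\|_*,\|F'\|_*\le\frac12$ and $\|F-F'\|_*\le\frac1{4n}$. Then the output laws $p,p'$ of a shift-private algorithm on $(F,\dots,F)$ and $(F',\dots,F')$ satisfy $\int\min(p,p')\ge0.3$.
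\end{lemma}
\begin{proof}
The claim for metric DP is immediate. For $F,F'$ as in Def.~\ref{def:priv}, the federation $(F+K(F'-F),F,\dots,F)$ has average $F'$ and differs from $(F,\dots,F)$ in one client. This proves the second claim.

For the last claim, divide the segment from $F$ to $F'$ into $\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$ equal steps. Chaining the guarantees shows that $p,p'$ are $(1,e/20)$-close. Hence $\int\min(p,p')\ge e^{-1}\int\min(p,ep')\ge e^{-1}(1-e/20)>0.3$.
\end{proof}

\begin{remark}
Shift privacy also covers DP-FedSGD with client sampling. Take identical clients, one local step, and noise $\sigma$ on each of $qK$ clipped gradients. Each averaged update is Gaussian with standard deviation $\sigma/\sqrt{qK}$, and its mean shifts by at most $1/(2K)$. Composition gives shift privacy with $\epsilon=O(\sqrt{qT\log(1/\delta)}/(\sqrt K\sigma))$ when this is at most $1$. This is the leakage formula used in \cite{gu}.
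\end{remark}

\noindent\textbf{Utility Loss.} The utility loss of an algorithm is the supremum of $\E\|\nabla F(\hat w)\|$ over $\mathcal F_D$.

\noindent\textbf{Training Efficiency.} One round evaluates $F$ and $\nabla F$ at one point. The lower bound holds for any number of rounds.

\subsection{The Pareto Front}
\begin{theorem}\label{thm:main}
Let $d,K\ge1$, $D\in[1,\infty]$, $0<\epsilon\le1$ and $0<\delta\le\epsilon/20$. Put $n=\epsilon K$ and
\[
\alpha^*=\min\Big\{1,\ \Big(\frac{\sqrt d}{n}\Big)^{2/3},\ \frac{D^{1/3}d^{2/3}}{n},\ \frac dn\Big\}.
\]
\begin{enumerate}
\item Every shift-private algorithm has utility loss at least $c\,\alpha^*/\log^C(3d)$.
\item Some aggregate-based algorithm satisfies metric DP, hence DP, and has utility loss at most $C\alpha^*\log^C(dK/\delta)$.
\end{enumerate}
\end{theorem}

For $n\ge\sqrt d$, the front has three parts, up to logarithms.
\begin{itemize}
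\item Case I ($n\le d\min\{D,d\}$). The optimum is $(\sqrt d/n)^{2/3}$. It is attained in $O((n/\sqrt d)^{4/3})$ rounds, and further rounds do not help.
\item Case II ($D\le d$ and $n\ge Dd$). The optimum is $D^{1/3}d^{2/3}/n$. The warm start of \cite{luw} is optimal in all three parameters.
\item Case III ($D\ge d$ and $n\ge d^2$). The optimum is $d/n$, and it is attained with $\delta=0$.
\end{itemize}

\section{Theoretical Analysis}
Sec.~\ref{sec:reduce} reduces the lower bound to the existence of losses indexed by a graph. Secs.~\ref{sec:names}--\ref{sec:loss} construct these losses, and Sec.~\ref{sec:upper} proves the upper bound.

Graphs are viewed as metric spaces whose edges are unit intervals. An \emph{expander} means a finite $6$-regular graph whose random walk has all nontrivial eigenvalues at most $\sqrt5/3$ in absolute value. We use three known results.
\begin{itemize}
\item[(F1)] For each $g\ge1$ there is an expander with girth greater than $g$ and at most $e^{Cg}$ vertices. These are the non-bipartite graphs of \cite{lps} with $p=5$.
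\item[(F2)] A probability measure on a compact metric tree has a unique \emph{barycenter}, the minimizer of the mean squared distance. It lies in the convex hull of the support and is $1$-Lipschitz in the Wasserstein-$1$ distance \cite[Sec.~6]{sturm}.
\item[(F3)] If a subset of Euclidean space has Gaussian width $w$, some linear map into $\R^M$ changes all its distances by at most $Cw/\sqrt M$ \cite[Prop.~9.3.2]{versh}.
\end{itemize}

\subsection{Simplified Formulation}\label{sec:reduce}
\begin{theorem}\label{thm:family}
Let $m\ge4$ be a power of $4$, and let $s\in[\sqrt m,m]$ be a power of $2$. Put $k=s^2/m$ and $\ell=(2\log_2m)^C$ for a suitable $C$. Let $d\ge m\ell$ and $\max\{1,s^3/m^2\}\le D<\infty$. There are an expander $\Gamma$, a finite cover $Y$ of $\Gamma$, and smooth functions $G_y:\R^d\to\R$, $y\in Y$, with the following properties.
\begin{itemize}
\item[(a)] $\|G_y\|_*\le k\ell$, $G_y(0)-\inf G_y\le k\ell$, and $G_y$ has a minimizer of norm at most $D$.
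\item[(b)] $\|G_y-G_{y'}\|_*\le\ell\dist(y,y')/s$.
\item[(c)] For every $w$, the set
\[
U_w=\{\underline y:\ y\text{ is a vertex of }Y,\ \|\nabla G_y(w)\|<1\}
\]
contains at most $1\%$ of the vertices of $\Gamma$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Thm.~\ref{thm:main}, part 1]
First let $d$ be bounded by a constant. Take $F_\pm(w)=a\sqrt{1+\|w\mp e_1\|^2}$ with $a=\min\{\frac14,\frac1{8n}\}$. At every $w$, one of the two gradients has norm at least $a/\sqrt2$. Lemma~\ref{lem:overlap} gives utility loss at least $ca$, which suffices.

Otherwise, let $m$ be the largest power of $4$ with $m\ell\le d$. We may assume $D\le d$, since lowering $D$ to $d$ shrinks the class and preserves $\alpha^*$. Let $s$ be the largest power of $2$ not exceeding
\[
\min\big\{m,\ (Dm^2)^{1/3},\ \max\{\sqrt m,(mn)^{1/3}\}\big\}.
\]
Thm.~\ref{thm:family} applies. Give every client the loss $F_y=aG_y$, where
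\[
a=\min\Big\{\frac1{2k\ell},\frac{s}{64n\ell}\Big\}\ge\frac{c\,\alpha^*}{\log^C(3d)}.
\]
By (a), these federations lie in $\mathcal F_D$ and $\|F_y\|_*\le\frac12$.

For a vertex $v$ of $\Gamma$, let $p_v$ be the output law averaged over the vertices $y$ above $v$. We write these laws as densities with respect to a common measure. A path of $16$ edges from $v$ to $v'$ lifts to a bijection between their fibers. By (b), it pairs losses at distance at most $1/(4n)$. Lemma~\ref{lem:overlap} and concavity of the minimum give $\int\sqrt{p_vp_{v'}}\ge\int\min(p_v,p_{v'})\ge0.3$.

Let $v$ be uniform, and let $v'$ be the end of a $16$-step random walk from $v$. Since $(\sqrt5/3)^{16}<0.01$,
\[
0.3\le\int\E\sqrt{p_vp_{v'}}\le\int\big(\E\sqrt{p_v}\big)^2+0.01.
\]
Splitting on whether $v\in U_w$ and using Cauchy--Schwarz,
\[
\big(\E\sqrt{p_v(w)}\big)^2\le0.02\,\E\,p_v(w)+2\,\E\big[p_v(w)1_{v\notin U_w}\big].
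\]
It follows that $\Pr[v\notin U_{\hat w}]\ge0.1$. So $\E\|\nabla F_y(\hat w)\|\ge a/10$ for some $y$.
\end{proof}

A stationary point of $G_y$ will contain a short vector that names a vertex near $\underline y$. This name is computed recursively from names in $R$ smaller graphs, which are then erased. The next three subsections build one level of the recursion.

\subsection{Names and Merging}\label{sec:names}
A \emph{base of scale} $\lambda\in\mathbb N$ is an expander $\Gamma$ of girth greater than $200\lambda$, together with the following data.
\begin{itemize}
\item A vertex coloring in which distinct vertices of one color are more than $100\lambda$ apart. Greedy coloring uses $e^{O(\lambda)}$ colors.
\item A unit \emph{codeword} $c_a\in\R^h$ for each color $a$, with $|\ip{c_a}{c_b}|\le10^{-5}$ for $a\ne b$. Random vectors allow $h=O(\lambda)$.
\end{itemize}
The codeword of a vertex is that of its color.

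If $\|u\|\le10$, fewer than $10^5$ colors satisfy $\ip{c_a}{u}\ge1/20$. Indeed, summing $r$ such codewords gives $r/20\le10\sqrt{r+10^{-5}r^2}$. Let $U(u)\subset\Gamma$ be the set of points within $20\lambda$ of a vertex with one of these colors.

The balls of radius $50\lambda$ around the vertices of one color are disjoint trees. Hence $U(u)$ meets at most a fraction $10^5\cdot5^{1-30\lambda}$ of the edges. In every uniform subdivision of $\Gamma$, and in $\Gamma$ itself,
\begin{equation}\label{eq:small}
\text{the fraction of vertices in }U(u)\text{ is at most }10^{-6}.
\end{equation}

Let $Y$ be a finite cover of $\Gamma$. A \emph{name} of $y\in Y$ is a convex combination of at most four codewords of vertices within $4\lambda$ of $\underline y$. Interpolating codewords linearly along edges gives a $2$-Lipschitz map $y\mapsto c(y)$, and $c(y)$ is a name of $y$.

Fix smooth $[0,1]$-valued cutoffs $\theta$ and $\chi$. The function $\theta$ is $0$ below $1/10$ and $1$ above $1/5$. The radial function $\chi$ is $1$ for $\|u\|\le3/2$ and $0$ for $\|u\|\ge2$. Let $d_a(y)$ be the distance from $\underline y$ to the nearest vertex of color $a$. Define the test
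\[
I_y(u)=\prod_a\Big(1-\cl\Big(5-\frac{d_a(y)}\lambda\Big)\,\theta(\ip{c_a}u)\,\chi(u)\Big)\in[0,1].
\]
It has three properties.
\begin{itemize}
\item[(T1)] If $u$ is within $1/25$ of a name of $y$, then $I_y(u)=0$. Indeed, the heaviest codeword in the name has inner product greater than $1/5$ with $u$.
\item[(T2)] If $I_y(u)<1$, then $\|u\|<2$, and some color has $d_a(y)<5\lambda$ and $\ip{c_a}u>1/10$. In particular, $\underline y\in U(u)$.
\item[(T3)] $\|I_y\|_{C^2}\le C$ and $\|I_y-I_{y'}\|_{C^2}\le C\dist(y,y')/\lambda$. Indeed, near any $u$ fewer than $10^5$ factors differ from $1$.
\end{itemize}

The next lemma lets one new graph drive $R$ slow walks on the old graph. A fixed list of $R$ names cannot remain correct along any long path.

\begin{lemma}\label{lem:trap}
There is an absolute integer $C_0\ge10$ with the following property. Let $Y$ be a finite cover of a base $\Gamma$ with $|\Gamma|$ vertices. Let $N,\lambda',L$ be positive integers, put $R=C_0N^2$, and suppose $L\ge\max\{\lambda',R\log(N|\Gamma|)\}$. Then there are
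\begin{itemize}
\item a base $\Gamma'$ of scale $\lambda'$, with girth greater than $200L$ and $\log|\Gamma'|\le CL$,
\item a finite cover $Y'$ of $\Gamma'$, and
\item $(1/N)$-Lipschitz maps $\pi_1,\dots,\pi_R:Y'\to Y$,
\end{itemize}
such that for all $u_1,\dots,u_R$ of norm at most $10$, the set
\[
\big\{y\in Y':\ \underline{\pi_j(y)}\in U(u_j)\text{ for at least }R/2\text{ indices }j\big\}
\]
contains no non-backtracking path of $L$ edges.
\end{lemma}
\begin{proof}
\emph{Construction.} Take $\Gamma'$ from (F1). Subdivide every edge of $\Gamma$ and $Y$ into $N$ pieces, and let $V$ and $V_Y$ be the resulting vertex sets. Partition the edges of the subdivided $\Gamma$ greedily into $12$ matchings, some possibly empty. Each matching defines an involution of $V$, which lifts to $V_Y$.

For each edge $e$ of $\Gamma'$ and each $j\le R$, choose one of these involutions $\sigma_{e,j}$ independently and uniformly. The vertices of $Y'$ are the tuples $(v,z_1,\dots,z_R)$, where $v$ is a vertex of $\Gamma'$ and $z_j\in V_Y$. For $e=vv'$, join this tuple to $(v',\sigma_{e,1}z_1,\dots,\sigma_{e,R}z_R)$. Set $\pi_j=z_j$ on vertices and extend linearly along edges.

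\emph{One coordinate.} A random involution has transition matrix $P=\mathrm{Id}-\mathcal L/12\succeq0$ on $V$, where $\mathcal L$ is the graph Laplacian. Its spectral gap $\mu$ is at least $c/N^2$. To see this, let $\mathcal E$ be the sum of squared differences of a function $f$ over the short edges. By Cauchy--Schwarz, the corresponding sum over the original edges is at most $N\mathcal E$. Expansion gives a number $b$ with $\sum(f-b)^2\le CN\mathcal E$ over the original vertices. Comparing each new vertex with an endpoint of its edge gives $\sum_V(f-b)^2\le CN^2\mathcal E$.

Use the uniform measure on $V$, and let $U=U(u)$. By \eqref{eq:small},
\begin{align*}
(\E f)^2&\le\big(10^{-3}\|f1_U\|+\|f1_{U^c}\|\big)^2\\
&\le1.01\|f\|^2-\|f1_U\|^2.
\end{align*}
Since $\ip f{Pf}\le(1-\mu)\|f\|^2+\mu(\E f)^2$, we obtain
\[
0\preceq P\preceq\operatorname{diag}\big(e^{\mu(0.01-1_U)}\big).
\]

\emph{All coordinates.} Let $A\subset V^R$ be the set on which at least half of the coordinates lie in their sets $U(u_j)$. Tensor products preserve the order of positive semidefinite matrices, so
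\[
\|1_AP^{\otimes R}1_A\|\le e^{-0.49\mu R}\le e^{-cC_0}.
\]
A non-backtracking path of $L$ edges in $\Gamma'$ has distinct edges. Along its lift, the image of $(z_1,\dots,z_R)$ in $V^R$ is therefore a Markov chain with matrix $P^{\otimes R}$. From a given start, it stays in $A$ with probability at most $|V|^{R/2}e^{-cC_0L}$.

There are at most $|\Gamma'|6^L$ paths and $|V|^R$ starts. Each $U(u_j)$ is determined by fewer than $10^5$ colors, so there are at most $|\Gamma|^{CR}$ sets $A$. The union bound is at most $e^{CL-cC_0L}$, with $C$ independent of $C_0$. It is less than $1$ for large $C_0$.
\end{proof}

\subsection{Computing the Merged Name}
Keep the objects of Lemma~\ref{lem:trap}. Let $\lambda$ and $h$ be the scale and codeword dimension of $\Gamma$. Put
\[
m'=Rh,\qquad s'=\min\{\lambda',N\lambda\},\qquad\eta=10^{-3}.
\]
For $y\in Y'$ and $x=(x_1,\dots,x_R)\in\R^{m'}$, call $(y,x)$ \emph{good} if $\|x\|\le3$ and $I_{\pi_j(y)}(\sqrt R\,x_j)<1$ for at least $0.9R$ indices $j$.

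\begin{lemma}\label{lem:hint}
There are an integer $J=O(\log(Lm'))$ and smooth maps $p_y$ on $\R^{m'}$, $y\in Y'$, such that
\begin{gather*}
\sup\|p_y\|\le1,\qquad\|p_y\|_{C^2}\le C,\\
\|p_y-p_{y'}\|_{C^2}\le C\dist(y,y')/s'.
\end{gather*}
If $(y,x)$ is good and $\|2^{-J}\xi-x\|\le\eta$, then $p_y(\xi)$ is within $1/100$ of a name of $y$.
\end{lemma}
\begin{proof}
Let $\Delta(y,x)$ be the distance to the good pairs in the metric $\max\{\dist(y,y')/s',\|x-x'\|/\eta\}$. Put $O_x=\{y:\Delta(y,x)<6\}$.

\emph{Components of $O_x$ have diameter at most $L+2$.} Suppose $y\in O_x$, witnessed by the good pair $(y',x')$, and put $u_j=\sqrt R\,x_j$. Since $\|x\|\le3.006$, fewer than $0.1R$ blocks have $\|u_j\|>10$. Since $\|x-x'\|\le6\eta$, fewer than $0.02R$ blocks have $\sqrt R\|x_j-x_j'\|>1/20$. Also, $\dist(\pi_j(y),\pi_j(y'))\le6\lambda$. By (T2), at least half of the blocks satisfy $\|u_j\|\le10$ and $\underline{\pi_j(y)}\in U(u_j)$. Replace the long blocks by $0$ and apply Lemma~\ref{lem:trap}.

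\emph{A root.} Suppose $\Delta(y,x)<4$. Draw $x'$ uniformly from the ball $B(x,\eta)$. Then $O_{x'}$ contains $B(y,s')$. Take the first vertex, in a fixed order, of the component of $y$ in $O_{x'}$. This random vertex lies in $B(y,10L)$, which is a tree. Let $b(y,x)$ be its barycenter.

Moving $y$ by less than $s'$ does not change the component, so $b$ is locally constant in $y$. Moving $x$ by $t$ changes the law of $x'$ by at most $m't/\eta$ in total variation. By (F2), $b$ is locally $CLm'$-Lipschitz in $x$.

\emph{Rounding toward the root.} Let $\gamma$ be the unit-speed geodesic from $b$ to $y$, extended by constants at both ends. Put $\tau=\dist(b,y)/s'$ and
\[
Q(b,y)=\sum_{j\in\mathbb Z}\big(1-|\tau-2-j|\big)_+\,c(\gamma(js')).
\]
The weights sum to $1$, and at most two are nonzero. The corresponding points lie within $3s'$ of $y$. So $Q(b,y)$ is a name of $y$.

A nonzero weight requires $js'<\dist(b,y)-s'$. Moving $y$ by less than $s'$ therefore leaves the corresponding points fixed and changes only the weights. Thus $Q$ is $(C/s')$-Lipschitz in $y$. In a tree each $\gamma(js')$ is $1$-Lipschitz in $b$, so $Q$ is $C$-Lipschitz in $b$.

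\emph{Cutoff and smoothing.} Define
\[
q_y(x)=\cl(3-\Delta(y,x))\,Q(b(y,x),y),
\]
with value $0$ where $\Delta\ge3$. This map has norm at most $1$ and is a name of $y$ where $\Delta\le2$. Integrating the local bounds along paths shows that it is $(C/s')$-Lipschitz in $y$ and $CLm'$-Lipschitz in $x$.

For a standard Gaussian vector $g$, put $p_y(\xi)=\E\,q_y(2^{-J}(\xi+g))$. Choose $J$ so that $CLm'\cdot2^{-J}\sqrt{m'}\le1/100$. Then $\|p_y(\xi)-q_y(2^{-J}\xi)\|\le1/100$. Differentiating the Gaussian density bounds the $C^2$ norm of such a convolution by $C$ times the supremum norm. Apply this to $q_y$ and to $q_y-q_{y'}$.
\end{proof}

\subsection{Storing a Large Vector in a Unit Ball}
Lemma~\ref{lem:hint} needs an input of norm about $2^J$. Storing it directly would lengthen every descent path by that factor. The next lemma folds it into a bounded set.

\begin{lemma}\label{lem:mag}
There is an absolute $\eta_1>0$ with the following property. For all $m'\ge1$ and $\Lambda\ge2$, there are $M\le Cm'\log\Lambda$ and a smooth map $E:\R^{m'}\to\R^M$ with $\sup\|E\|\le2$ and $\|E\|_{C^2}\le C$. There is also a linear operator $\phi\mapsto\widehat\phi$, from smooth vector-valued maps on $\R^{m'}$ to such maps on $\R^M$, with
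\[
\sup\|\widehat\phi\|\le\sup\|\phi\|,\qquad\|\widehat\phi\|_{C^2}\le C\|\phi\|_{C^2}.
\]
If $\|\xi\|\le\Lambda$ and $\|z-E(\xi)\|\le\eta_1$, then $\widehat\phi(z)=\phi(\zeta(z))$ for a point $\zeta(z)$, independent of $\phi$, with $\|\zeta(z)-\xi\|\le C\|z-E(\xi)\|$.
\end{lemma}
\begin{proof}
Let $\kappa(\xi)=e^{i\ip g\xi}$, regarded as a vector in the real Hilbert space of square-integrable complex functions of a standard Gaussian $g$. Then $\ip{\kappa(\xi)}{\kappa(\xi')}=e^{-\|\xi-\xi'\|^2/2}$, and each derivative of $\kappa$ is bounded independently of $m'$.

Let $\mathcal B$ be the closed ball of radius $\Lambda+3$. Let $S$ consist of $0$ and all derivatives of $\kappa$ of order $0$ to $3$, taken at points of $\mathcal B$ in directions of norm at most $1$. This set is compact and lies in a ball of constant radius. For $t\le1$, its $t$-covering number is at most $(C\Lambda/t)^{4m'}$. By Dudley's inequality, its Gaussian width is at most $C\sqrt{m'\log\Lambda}$.

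Fix a small absolute $\nu>0$. Project onto a finite-dimensional subspace that approximates $S$ within $\nu$, and apply (F3). This gives a bounded linear map $A$ into $\R^M$ that preserves inner products on $S$ within $C\nu$. Put $E_0=A\kappa$. Its first three derivatives are bounded by $C$ on $\mathcal B$.

Suppose $\|\xi\|\le\Lambda+2$ and $\|z-E_0(\xi)\|<\nu$. On $\mathcal B$, the function $\zeta\mapsto\|z-E_0(\zeta)\|^2$ is within $C\nu$, in $C^2$, of $2-2e^{-\|\zeta-\xi\|^2/2}$. The latter has Hessian at least $1.3\,\mathrm{Id}$ on $B(\xi,\frac12)$ and exceeds $0.2$ outside that ball. For small $\nu$ there is thus a unique minimizer $\zeta(z)$. It lies in $B(\xi,\frac12)$, and the Hessian there is at least $\mathrm{Id}$.

By the implicit function theorem, $\zeta$ is smooth on the open set of such $z$, with first and second derivatives bounded by $C$. Since $\zeta(E_0(\xi))=\xi$, we get $\|\zeta(z)-\xi\|\le C\|z-E_0(\xi)\|$.

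Let $\chi_1$ be a smooth cutoff that is $1$ on $B(0,\Lambda+1)$ and $0$ outside $B(0,\Lambda+2)$. Let $\chi_2$ be $1$ on $B(0,\nu/4)$ and $0$ outside $B(0,\nu/2)$. Set $E=\chi_1E_0$, $\eta_1=\nu/4$, and
\[
\widehat\phi(z)=\chi_1(\zeta(z))\,\chi_2\big(z-E_0(\zeta(z))\big)\,\phi(\zeta(z)).
\]
This function has compact support inside the domain of $\zeta$, so it extends smoothly by zero.
\end{proof}

\subsection{The Hard Losses}\label{sec:loss}
\begin{proof}[Proof of Thm.~\ref{thm:family}]
In this proof, $\tilde O$ hides powers of $2\log_2m$.

\textbf{Step 1: levels.} Put $N_1=s_1=\sqrt m$. For $i\ge2$, while $s_{i-1}<s$, let $N_i$ be the smaller of $s/s_{i-1}$ and the least power of $2$ that is at least $(m/s_{i-1})^{1/3}$. Put $s_i=N_is_{i-1}$.

At each of these levels except the last, the integer $\log_2(m/s_i)$ falls to at most $2/3$ of its previous value. So $s_r=s$ for some $r=O(1+\log\log m)$, and $C^r=\tilde O(1)$. Moreover, $N_i^2s_i\le8m$ for $i\ge2$.

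Put $R_i=C_0N_i^2$. Choose scales $\lambda_0=1$, $\lambda_i=s_{i+1}$ for $1\le i<r$, and $\lambda_r=m$. Start from a base $Y_0=\Gamma_0$ of scale $1$ and constant size. At level $i$, apply Lemma~\ref{lem:trap} to $Y_{i-1}$ with $N_i$, $\lambda_i$ and
\[
L_i=\lceil m+R_i\log(N_i|\Gamma_{i-1}|)\rceil.
\]
This gives $\Gamma_i$, $Y_i$ and maps $\pi_j:Y_i\to Y_{i-1}$. Then apply Lemma~\ref{lem:hint} to get $J_i$ and $p_y$, and Lemma~\ref{lem:mag} with $\Lambda=2^{J_i+2}$. We omit the level from $\pi_j$, $p_y$, $I_y$ and $E$.

With $L_0=m$ we have $L_i\le CR_iL_{i-1}$, so $L_i=\tilde O(m^3)$. Consequently, at every level,
\begin{gather*}
m'=O(R_i\lambda_{i-1})=O(m),\qquad J_i=O(\log m),\\
M=O(m\log m),\qquad s'=\min\{\lambda_i,N_i\lambda_{i-1}\}\ge s_i.
\end{gather*}
The graphs in the theorem are $\Gamma=\Gamma_r$ and $Y=Y_r$.

\textbf{Step 2: registers.} Put $W_1=1$ and $W_i=R_iW_{i-1}/10$ for $i\ge2$. Then $1\le W_i\le W_r=\tilde O(k)$, and $R_i=\tilde O(k)$ for $i\ge2$.

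A \emph{register} is a block $z$ of coordinates with a \emph{radius} $W_z$. Its \emph{content} is $\bar z=z/W_z$. We use the following coordinates:
\begin{itemize}
\item at each level $i$, work registers $z_0,\dots,z_{J_i}\in\R^M$ of radius $W_i$;
\item at each level $i\ge2$, registers $u_1,\dots,u_{R_i}$ of radius $W_{i-1}$, for names in $Y_{i-1}$;
\item three registers $o_0,o_1,o_2$ of radius $W_r$, for names in $Y_r$;
\item one real \emph{clock} coordinate $t$.
\end{itemize}
Their total dimension is $\tilde O(m)$.

Fix a small absolute $\eta_0\le\min\{\eta_1,1/100\}$. Let $\rho(v)=\psi(\|v\|^2)$, where $\psi$ is smooth and nondecreasing, equals $x/\eta_0^2$ for $x\le49$, and is constant beyond $50$. Thus $\rho(v)\ge1$ whenever $\|v\|\ge\eta_0$.

\textbf{Step 3: a sequence of potentials.} A \emph{potential} is a sum of nonnegative functions of the registers. To \emph{write} a target $\phi$ into $z$ is to add the term $W_z\rho(\bar z-\phi)$ to the potential. In every write below, $\|\phi\|\le2$, and neither $\phi$ nor any term already present depends on $z$.

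Let $y\in Y_i$, and let $u$ be a register of radius $W_i$. The procedure $\mathrm{Name}_i(y,u)$ has four parts.
\begin{enumerate}
\item If $i=1$, put $x=R_1^{-1/2}\big(c(\pi_j(y))\big)_j$. If $i\ge2$, run $\mathrm{Name}_{i-1}(\pi_j(y),u_j)$ for $j=1,\dots,R_i$ in turn, and put
\[
x=R_i^{-1/2}\big(\chi(3\bar u_j/4)\,\bar u_j\big)_j.
\]
\item Write $E(x)$ into $z_0$. For $l=1,\dots,J_i$, write $\widehat{E(2\,\cdot)}(\bar z_{l-1})$ into $z_l$.
\item Write $\widehat{p_y}(\bar z_{J_i})$ into $u$.
\item \emph{Replace} all remaining terms added during this call by the single term $W_iI_y(\bar u)$.
\end{enumerate}
Part 4 frees the registers of level $i$ for the next call.

We claim that a replacement does not increase the potential at any point. The new term is at most $W_i$. If one of the residuals $\bar z-\phi$ from parts 2 and 3 has norm at least $\eta_0$, its term alone is at least $W_i$. If $i\ge2$ and more than $0.1R_i$ of the tests $I_{\pi_j(y)}(\bar u_j)$ equal $1$, their terms sum to at least $W_i$.

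In the remaining case, $(y,x)$ is good, by (T1) for $i=1$ and by (T2) for $i\ge2$. Put $\zeta_l=\zeta(\bar z_l)$. Lemma~\ref{lem:mag} gives, inductively,
\[
\|\zeta_0-x\|\le C\eta_0,\qquad\|\zeta_l-2\zeta_{l-1}\|\le C\eta_0.
\]
Hence $\|2^{-l}\zeta_l-x\|\le2C\eta_0\le\eta$ for small $\eta_0$. This also keeps every argument of $E$ within norm $\Lambda$, as the induction requires. By Lemma~\ref{lem:hint}, $\bar u$ is within $1/100+\eta_0$ of a name of $y$. By (T1), the new term is $0$. This proves the claim.

\textbf{Step 4: the clock.} Fix a smooth function $\beta$ that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and has positive derivative in between. Since $\beta\ge0$ and $\beta''$ is bounded, $\beta'\le C\sqrt\beta$.

Run $\mathrm{Name}_r(y,o)$ from the zero potential. Give each write or replacement at level $i$ a time interval $[t_0,t_0+W_i]$, consecutively from time $0$. If the operation changes the potential from $P$ to $P'$, define on that interval
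\[
\Phi_y^o(t,\cdot)=P+\beta\Big(\frac{t-t_0}{W_i}\Big)(P'-P).
\]
The duration of a level-$i$ call satisfies $T_i=R_iT_{i-1}+(J_i+3)W_i$, with $T_0=0$. Hence $W_r\le T_r\le C\,10^rW_r\log m=\tilde O(W_r)$.

Set $\Phi^o_y=0$ for $t\le0$. For $t\ge T_r$, let the final term fade:
\[
\Phi_y^o(t,\cdot)=\Big(1-\beta\Big(\frac{t-T_r}{2T_r}\Big)\Big)W_rI_y(\bar o).
\]
Then $\Phi_y^o$ is smooth and vanishes unless $0<t<3T_r$.

Let $\omega$ be smooth and convex, equal to $0$ on $[0,4]$, with slope $1$ beyond $5$. Define
\begin{equation}\label{eq:H}
H_y=\sum_zW_z\,\omega(\|\bar z\|)+\sum_{j\in\mathbb Z}\Phi_y^{o_{j\bmod3}}(t-jT_r,\cdot),
\end{equation}
where the first sum runs over all registers. At each time, one copy of the procedure is running and two are fading. They use different output registers, and the fading copies use no other register.

\textbf{Step 5: stationary points.} Suppose $\|\nabla H_y(w)\|\le\gamma<1$. We bound $\partial_tH_y(w)$ from above.

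If the running copy is in a replacement, it contributes at most $0$, by Step 3. Otherwise it is writing some $\phi$ into $z$. Put $v=\bar z-\phi$. Only two terms depend on $z$, and
\[
\nabla_zH_y=\omega'(\|\bar z\|)\frac{\bar z}{\|\bar z\|}+2\beta\,\psi'(\|v\|^2)\,v.
\]
The first vector vanishes unless $\|\bar z\|\ge4$. As $\|\phi\|\le2$, the two vectors have nonnegative inner product, so each has norm at most $\gamma$. Therefore $\|\bar z\|<5$ and $\|v\|<7$, and then $\beta\|v\|\le\gamma$. The running copy contributes
\[
\beta'\rho(v)\le C\sqrt\beta\,\|v\|^2\le C\sqrt\gamma.
\]

Both fading copies contribute at most $0$. For one of them, determined by $t$ alone, the argument of $\beta$ lies in $[\frac14,\frac34]$. If $o$ is its register, then
\[
-\gamma\le\partial_tH_y(w)\le C\sqrt\gamma-c\,\frac{W_r}{T_r}\,I_y(\bar o).
\]
Choose $\gamma$ to be a small constant times $(W_r/T_r)^2$, so that $1/\gamma=\tilde O(1)$. Then $I_y(\bar o)<1$, and (T2) gives
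\begin{equation}\label{eq:stat}
\|\nabla H_y(w)\|\le\gamma\ \Longrightarrow\ \|\bar o\|<2\ \text{ and }\ \underline y\in U(\bar o).
\end{equation}
The vector $\bar o$ is determined by $w$ and does not depend on $y$.

\textbf{Step 6: size and sensitivity.} At any time, level $i$ has at most $J_i+2$ write terms, each of weight $W_i$. For $i\ge2$, it also has at most $R_i$ test terms on its registers $u_j$, each of weight $W_{i-1}$. There are at most three further tests, on the output registers.

In the register variables, every term has gradient and Hessian bounded by $C$, because its weight equals the radius of its registers. The one exception is the write into $z_0$ at a level $i\ge2$, for which the bound is $C\sqrt{R_i}$.

An operation of duration $W_i$ changes terms of total weight $O(J_iW_i)$, and a fade lasts longer than $W_r$. So derivatives involving $t$ cost at most a further factor $O(\log m)$. The first sum in \eqref{eq:H} has $\tilde O(k)$ terms with bounded derivatives, and it vanishes at $0$. Thus
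\[
H_y\ge0,\qquad H_y(0)=\tilde O(k),\qquad\|H_y\|_*=\tilde O(k).
\]

Now move $y\in Y_r$ by a distance $\tau$. The argument of every level-$i$ call moves by at most $\tau s_i/s$. The schedule does not depend on $y$, and only four kinds of terms do.
\begin{itemize}
\item The target $E(x)$ at level $1$ is $(C/s_1)$-Lipschitz in the argument of the call. It changes by at most $C\tau/s$.
\item The target $\widehat{p_y}$ at level $i$ changes by at most $C\tau/s$ in $C^2$, by Lemmas~\ref{lem:hint} and~\ref{lem:mag} and the bound $s'\ge s_i$.
\item Each test on a register $u_j$ of level $i\ge2$ changes by at most $C\tau/(sN_i)$ in $C^2$, by (T3) and $\lambda_{i-1}=s_i$. These tests involve disjoint registers. The gradient and Hessian of their weighted sum therefore change by at most $\sqrt{R_i}\cdot C\tau/(sN_i)\le C\tau/s$. Its value changes by at most $CW_i\tau/s$.
\item Each output test changes by at most $C\tau/m\le C\tau/s$ in $C^2$.
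\end{itemize}
The function $\rho$ has three bounded derivatives. So the gradient and Hessian of each affected write term change by at most $C\tau/s$, and its value changes by at most $CW_i\tau/s$. Differentiating in $t$ divides these changes by the duration of the operation. Summing over the levels gives
\[
\|H_y-H_{y'}\|_*=\tilde O\big(\dist(y,y')/s\big).
\]

\textbf{Step 7: a minimizer near the origin.} Add a block $v$ of the same dimension as $o_0$. Let $B=1+\sup_yH_y(0)=\tilde O(k)$, and put
\[
G_y(w,v)=\frac1\gamma\Big[H_y(w)-B\,\chi\Big(\frac{4w}D\Big)\Big(1-I_y\Big(\frac{4v}D\Big)\Big)\Big].
\]
The function does not depend on any remaining coordinates of $\R^d$.

The subtracted term is supported on $\|w\|,\|v\|\le D/2$. Outside this set $G_y\ge0$, while $G_y<0$ at $w=0$, $v=Dc(y)/4$. So $G_y$ has a minimizer of norm at most $D$, and $\inf G_y\ge-B/\gamma$.

The subtracted term has $\|\cdot\|_*$ at most $CB/D$. Its Lipschitz constant in $y$, in the same norm, is at most $CB/(Dm)$. This is $\tilde O(1/s)$ because $s^3\le Dm^2$. Together with Step 6, this proves (a) and (b).

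If $I_y(4v/D)=1$, the test is at its maximum, so the subtracted term has zero gradient. Hence $\|\nabla G_y(w,v)\|<1$ implies either $I_y(4v/D)<1$ or $\|\nabla H_y(w)\|<\gamma$. By (T2) and \eqref{eq:stat}, $\underline y$ then lies in one of at most two sets $U(\cdot)$ determined by $(w,v)$. Now \eqref{eq:small} proves (c).
\end{proof}

\subsection{Pareto Optimal Solutions}\label{sec:upper}
The following algorithms are full-batch versions of those in \cite{arora,luw,mt}. We include the analysis to check that they are aggregate-based and satisfy metric DP.

\begin{proof}[Proof of Thm.~\ref{thm:main}, part 2]
Here $\tilde O$ hides powers of $\log(dK/\delta)$. It suffices to protect pairs with $\|F-F'\|_*\le2/K$. The constant output $0$ has loss at most $1$, so fix a target $\alpha\in[1/K,1]$.

\textbf{Case I.} Start at a point $w_0$ with $F(w_0)-\inf F\le\Delta$, and run for at most $T=\lceil\Delta/\alpha^2\rceil+1$ rounds. If $\lceil1/\alpha\rceil$ divides $t$, put $v_t=\nabla F(w_t)+\mathcal N(0,\sigma^2\mathrm{Id})$. Otherwise put
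\[
v_t=v_{t-1}+\nabla F(w_t)-\nabla F(w_{t-1})+\mathcal N(0,\alpha\sigma^2\mathrm{Id}).
\]
If $\|v_t\|\le3\alpha$, or if the rounds are used up, output $w_t$. Otherwise set $w_{t+1}=w_t-\alpha v_t/\|v_t\|$.

The error $v_t-\nabla F(w_t)$ is Gaussian with variance at most $2\sigma^2$ per coordinate. Take $\sigma=c\alpha/\sqrt{d\log(2T/\alpha)}$. With probability at least $1-\alpha$, all errors have norm at most $\alpha$. Each step then lowers $F$ by more than $\alpha^2$, so the algorithm stops at a point of gradient norm at most $4\alpha$. The expected gradient norm is at most $5\alpha$.

The two kinds of query have sensitivities $2/K$ and $2\alpha/K$. Their squared ratios of sensitivity to noise sum to $O((1+\Delta/\alpha)/(K\sigma)^2)$. By Gaussian composition \cite{bs}, privacy holds once
\begin{equation}\label{eq:need}
(n\alpha)^2\ge\tilde O\big(d(1+\Delta/\alpha)\big).
\end{equation}
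With $w_0=0$ and $\Delta=1$, we can take $\alpha=\tilde O((\sqrt d/n)^{2/3})$.

\textbf{Case II.} Let $D\le d$. Spend half of $\epsilon$ to choose $w_0$ from an $\alpha$-net of $B(0,D)$ by the exponential mechanism. The score $F(w)-F(0)$ has sensitivity $2D/K$. With probability at least $1-\alpha$, the gap at $w_0$ is at most $\Delta=\alpha+\tilde O(Dd/n)$. Continue as in Case I. Condition \eqref{eq:need} holds for some $\alpha=\tilde O(D^{1/3}d^{2/3}/n)$.

\textbf{Case III.} The closed ball of radius $1/\alpha$ contains a point of gradient norm at most $\alpha$. Otherwise, normalized gradient flow from $0$ would lower $F$ by more than $1$. Apply the exponential mechanism to an $\alpha$-net of this ball. The score $\|\nabla F(w)\|$ has sensitivity $2/K$, so the loss is $2\alpha+\tilde O(d/n)$. Take $\alpha=\min\{1,d/n\}$.
\end{proof}

\section{Conclusion and Discussion}\label{sec:end}
Thm.~\ref{thm:main} gives the entire utility-privacy front of smooth nonconvex federated learning, up to logarithms, for aggregate-based algorithms and under metric DP. It also locates the point where a limit on training time starts to matter. Up to $n\approx d\min\{D,d\}$, a method with $O(\alpha^{-2})$ rounds is optimal, and neither more rounds nor hidden iterates improve the rate. Beyond that threshold, exhaustive search reaches a better rate, which is again optimal. Taking the clients to be single records gives the same theorem for empirical risk minimization.

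We have not determined the front for arbitrary algorithms under replace-one DP. Our theorem cannot extend to them over its full range of $\delta$. SPIDER \cite{spider} uses $O(\alpha^{-3})$ sampled client gradients and is therefore $(0,O(\alpha^{-3})/K)$-DP. For $\delta=\epsilon/20$, it has loss $O(n^{-1/3})$ in every dimension. For $\delta\ll1/K$, the question is not settled here. Thm.~\ref{thm:main} shows that any polynomial improvement, in any of the three regimes, must use information about individual clients that the average loss does not contain.

\end{document}
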